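# A Parseval proof of the minimax rate for off-policy evaluation under latent stationary overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the uniform overlap frontier of CausalSmith [2026]. The problem is to estimate the stationary value of a target policy from $T$ steps of a behavior policy in a finite partially observed Markov decision process (POMDP). The mixing scale is $t_0$, the log-overlap scale is $\zeta$, and the latent stationary density ratio is at most $C$. The theorem states that the minimax squared error has order

$$T^{-1}+T^{-\beta}q_C^{2(1-\beta)},\qquad q_C=\frac{C-1}{C},\qquad \beta=\frac{2}{2+t_0\zeta},$$

uniformly in $C\ge1$, and that partial-history importance weighting (PHIW) attains this order. The original lower bound analyzes the hidden-state filter. We use a hidden shift register whose likelihood ratio against pure noise is an explicit sum of orthogonal terms, so its second moment can be read off. One family of models gives both terms of the rate, and one covariance inequality controls the variance of PHIW. The proof is self-contained, has explicit constants, and holds for every $T\ge1$.

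## 1 Introduction

In off-policy evaluation, one policy generates the data and the long-run reward of another is to be estimated. If the Markov state is observed, mixing and overlap conditions give squared error of order $T^{-1}$ [Liao et al., 2021]. If part of the state is hidden, Hu and Wager [2023] show that mixing and action overlap give only $T^{-\beta}$. CausalSmith [2026] adds a bound $C$ on the ratio of the two stationary laws of the full state and determines the minimax risk for every $C$.

The difficult part of that theorem is the lower bound. In the hard models, a weak signal reaches the reward only after surviving $Q$ steps, and an unobserved reset can destroy it at each step. Revealing the resets would make the rewards independent, but would give the wrong exponent. The original proof therefore keeps them hidden, applies the chain rule for Kullback–Leibler (KL) divergence, and bounds the posterior of the hidden state after every possible history.

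Our main point is that no posterior is needed. We condition on the resets, expand the resulting product likelihood, and average over the resets term by term. For the model of Definition 4, with target value $\theta$, the likelihood ratio against independent fair rewards is exactly

$$\Lambda=\sum_{D}\ \prod_{t\in D}\big(\theta\,A_{t-Q}\cdots A_{t-1}\,Y_t\big).$$

Here $A_t\in\{0,1\}$ are the actions, $Y_t\in\{-1,1\}$ are the rewards, and $D$ ranges over sets of times more than $Q$ apart. Under the null law the summands are orthogonal, and each action equals $1$ with probability $1/L=\exp(-\zeta)$. Hence $\mathbb E_0\Lambda^2\le(1+\theta^2L^{-Q})^T$. A value with $\theta^2$ of order $L^Q/T$ therefore cannot be reliably distinguished from zero, and $L^Q/T$ is also the order of the PHIW variance bound at depth $Q$.

Section 2 compares the argument with earlier work. Sections 3 and 4 give the definitions and results, and Section 5 discusses their scope. Appendix A proves three lemmas, from which Appendix B derives the theorem.

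## 2 Related work

PHIW, its bias–variance analysis, and the use of a hidden ladder of depth $Q$ for lower bounds are due to Hu and Wager [2023]. Theorem 1 is due to CausalSmith [2026], whose proof is the only earlier one we know. We keep two ideas from that paper. One is that stationary overlap multiplies the PHIW bias bound by $q_C$. The other is to store the signal in a slightly biased sign, created by a reset and erased by the wrong action. Our register is a variant of that paper's signed-depth family. The proofs compare as follows.

| Task | CausalSmith [2026] | This paper |
|---|---|---|
| Information bound | Filter recursions, a bootstrapped posterior bound, and the KL chain rule (Lemmas 19–31, 35) | One orthogonal expansion (Lemma 3) |
| Class membership | Solving for the stationary laws (Lemmas 16–18) | At most one cell is biased (Lemma 2) |
| The term $T^{-1}$ | A second pair of models (Lemmas 36, 37, 40) | The case $Q=0$ |
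| PHIW risk | Separate moment and covariance estimates (Lemmas 8–14, 32–34) | One inequality for all lags (Lemma 1) |

The tools are classical. Bounding the second moment of a mixture likelihood ratio is a standard method in minimax testing [Ingster and Suslina, 2003]. The orthogonal expansion is Parseval's identity on the Boolean cube [O'Donnell, 2014]. The Cauchy–Schwarz step from a second moment to a risk bound is the constrained risk inequality of Brown and Low [1996], who also applied it to adaptation. We prove each of these in the form needed.

Jajoo [2026] and Luo et al. [2026] give exponential lower bounds for episodic evaluation under history-dependent logging. Those results concern different coverage conditions, rather than a single mixing trajectory.

## 3 Setup and estimands

We use the model of CausalSmith [2026]. Fix $t_0,\zeta>0$ and set

$$\alpha=\exp(-1/t_0),\qquad L=\exp(\zeta),\qquad \lambda=L/\alpha^2,\qquad \beta=\frac{2}{2+t_0\zeta}.$$

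Then $\lambda>1$, $\alpha^2=\lambda^{-\beta}$, and $L=\lambda^{1-\beta}$. For $C\ge1$ put $q_C=1-1/C$. The norm $\|\cdot\|_{\mathrm{TV}}$ is half the $\ell^1$ norm, and empty products equal one.

The state $S_t=(X_t,H_t)$ lies in a finite set $\mathcal X\times\mathcal H$, and $H_t$ is hidden. The behavior policy $b(\cdot\mid x)$ and target policy $e(\cdot\mid x)$ are probability vectors on $\{0,1\}$. A kernel $K(\cdot\mid s,a)$ gives the joint law of the reward and the next state. For $p\in\{b,e\}$, let $P_p$ be the state transition matrix under policy $p$, and let $d_p$ be its stationary law.

**Definition 1** (Latent-overlap class). For $T\ge1$ and $C\ge1$, the class $\mathcal M_T(t_0,\zeta,C)$ contains every such model, on any finite alphabets, with the following properties.

1. *Markov kernel.* Given the past through $(S_t,A_t)$, the pair $(Y_t,S_{t+1})$ has law $K(\cdot\mid S_t,A_t)$.
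2. *Sequential ignorability.* Given the past through $S_t$, the action $A_t$ has law $b(\cdot\mid X_t)$.
3. *Stationary start.* $S_0\sim d_b$.
4. *Bounded rewards.* $|Y_t|\le1$ almost surely for $0\le t<T$.
5. *Policy overlap.* $e(a\mid x)\le L\,b(a\mid x)$ for all $a,x$.
6. *Contraction.* $\|\nu P_p-\nu'P_p\|_{\mathrm{TV}}\le\alpha\|\nu-\nu'\|_{\mathrm{TV}}$ for all laws $\nu,\nu'$ and $p\in\{b,e\}$.
7. *Latent stationary overlap.* $d_e(s)\le C\,d_b(s)$ for all $s$.

Contraction makes $d_b$ and $d_e$ unique.

**Definition 2** (Value and risk). The target value of a model $M$ is

$$\theta(M)=\sum_s d_e(s)g(s),\qquad g(x,h)=\sum_a e(a\mid x)\int y\,K(dy,ds'\mid (x,h),a).$$

An estimator $\widehat\theta$ is a measurable $[-1,1]$-valued function of $(X_t,A_t,Y_t)_{0\le t<T}$, which may also depend on $|\mathcal X|$, $b$, and $e$. Its risk and the minimax risk are

$$\mathcal R(\widehat\theta,M)=\mathbb E_M\big[(\widehat\theta-\theta(M))^2\big],\qquad R_T(t_0,\zeta,C)=\inf_{\widehat\theta}\ \sup_{M\in\mathcal M_T(t_0,\zeta,C)}\mathcal R(\widehat\theta,M).$$

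**Definition 3** (PHIW and its depth). Let $\rho_t=e(A_t\mid X_t)/b(A_t\mid X_t)$, with $0/0=0$. For $0\le k<T$, define

$$Z_t=\rho_{t-k}\cdots\rho_t\,Y_t,\qquad \widehat\theta_k=\operatorname{clip}_{[-1,1]}\Big(\frac1{T-k}\sum_{t=k}^{T-1}Z_t\Big).$$

The critical depth and the radius-calibrated depth are

$$Q_T(C)=\big\lfloor\log_\lambda\max\{1,Tq_C^2\}\big\rfloor,\qquad \kappa_T(C)=\min\{\lfloor T/2\rfloor,\,Q_T(C)\}.$$

The depth $\kappa_T(C)$ is the one in Definition 20 of CausalSmith [2026]. The last definition gives the models for the lower bound. A *sign* is a $\{-1,1\}$-valued random variable, and it is *fair* if its mean is zero.

**Definition 4** (Hidden shift register). Let $Q\ge0$ be an integer and let $0\le\varepsilon\le1/2$. The model $M_{Q,\varepsilon}$ has one observed state and policies $b(1)=1/L$ and $e(1)=1$. Its hidden state and reward are

$$H_t=(H_t^0,\dots,H_t^Q)\in\{-1,1\}^{Q+1},\qquad Y_t=H_t^Q.$$

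At each step the kernel tosses an independent unobserved coin $B_t\in\{0,1\}$ with $\Pr(B_t=1)=1-\alpha$. It then makes one of three moves.

- **Reset**, if $B_t=1$. Cell $0$ receives a new sign of mean $\varepsilon$, which we call *marked*. Every other cell receives a new fair sign.
- **Shift**, if $B_t=0$ and $A_t=1$. Cell $0$ receives a new fair sign, and $H_{t+1}^j=H_t^{j-1}$ for $1\le j\le Q$.
- **Erase**, if $B_t=0$ and $A_t=0$. Every cell receives a new fair sign.

All new signs are drawn independently, and the chain starts from $d_b$. The mark is a label used in the proofs and is not part of the state.

## 4 Main results

Define the rate and constants

$$\mathfrak r_T(C)=T^{-1}+T^{-\beta}q_C^{2(1-\beta)},$$

$$V=\frac{8L^2}{L-1}+\frac{8}{1-\alpha},\qquad c_{\mathrm{lo}}=\frac{(1-\alpha)^2}{40L},\qquad c_{\mathrm{hi}}=4\lambda+\frac{4}{1-\alpha}+V.$$

The three constants depend only on $t_0$ and $\zeta$.

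**Theorem 1** (Uniform overlap frontier). *For every $T\ge1$ and $C\ge1$,*

$$c_{\mathrm{lo}}\,\mathfrak r_T(C)\ \le\ R_T(t_0,\zeta,C)\ \le\ \sup_{M\in\mathcal M_T(t_0,\zeta,C)}\mathcal R(\widehat\theta_{\kappa_T(C)},M)\ \le\ c_{\mathrm{hi}}\,\mathfrak r_T(C).$$

*Moreover,*

$$\sup_{M\in\mathcal M_T(t_0,\zeta,C)}\mathcal R(\widehat\theta_0,M)\le\frac{4Tq_C^2+V}{T}.$$

*In particular, $\widehat\theta_0$ has worst-case risk $O(1/T)$ along any sequence $C_T\ge1$ for which $Tq_{C_T}^2$ is eventually bounded.*

This contains every assertion of Theorem 1 of CausalSmith [2026], with that theorem's threshold $T_\star$ equal to $1$. The rate is $T^{-\beta}$ for fixed $C>1$, and it is $T^{-1}$ when $q_C=O(T^{-1/2})$.

That paper also asks whether an unknown radius carries a logarithmic cost. The second-moment bound shows that it does. The following by-product is not used to prove Theorem 1.

**Corollary 1** (Cost of an unknown radius). *Fix $C>1$. There is $c>0$, depending only on $t_0,\zeta,C$, with the following property. If a sequence of estimators has worst-case risk $O(1/T)$ over $\mathcal M_T(t_0,\zeta,1)$, then its worst-case risk over $\mathcal M_T(t_0,\zeta,C)$ is at least $c\,(\log T/T)^\beta$ for all large $T$.*

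Both results are proved in Appendix B.

## 5 Discussion and limitations

The two bounds meet at the same integer. At depth $Q$, the register can hide a value of order $\sqrt{L^Q/T}$ from every estimator. For $Q\ge1$, stationary overlap and contraction allow it a value of order $q_C\alpha^Q$. These two quantities are also the standard deviation and bias bounds for PHIW at that depth, and they balance at $Q_T(C)$. At depth zero the actions have no effect, so overlap imposes no restriction and the term $T^{-1}$ appears.

**Limitations.** As in the original proof, the latent alphabet grows with $T$. The register has $2^{Q+1}$ states, compared with $2(Q+1)$ for the signed-depth family. This does not affect Theorem 1, whose class contains all finite alphabets, and neither argument treats a fixed alphabet. Corollary 1 is a lower bound only. Unlike the original proofs, those below have not been machine-checked.

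# Appendices

## A Proofs and auxiliary constructions

The first lemma supplies the upper bound.

**Lemma 1** (PHIW risk). *For $M\in\mathcal M_T(t_0,\zeta,C)$ and every integer $0\le k\le T/2$,*

$$\mathcal R(\widehat\theta_k,M)\le4q_C^2\alpha^{2k}+\frac{VL^k}{T}.$$

*Proof.* **1. Preliminaries.** A state–action pair with $d_b(s)b(a\mid x)=0$ is almost surely never visited. By the two overlap conditions it also has $d_e(s)e(a\mid x)=0$. Clipping its reward to $[-1,1]$ therefore changes neither the data law nor $\theta(M)$. All other pairs have rewards in $[-1,1]$ by condition 4. So we may assume $|g|\le1$. Then $|\theta(M)|\le1$, and it suffices to bound the risk of the unclipped average.

Let $\mathcal F_t=\sigma(S_0,A_0,Y_0,\dots,S_t)$. We have $0\le\rho_t\le L$. Summing over $A_t$ gives, for any function $f$ of the state,

$$\mathbb E[\rho_t\mid\mathcal F_t]=1,\qquad \mathbb E[\rho_tf(S_{t+1})\mid\mathcal F_t]=P_ef(S_t),\qquad \mathbb E[\rho_tY_t\mid\mathcal F_t]=g(S_t).$$

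Successive conditioning yields

$$\mathbb E|Z_t|\le1,\qquad \mathbb E[Z_t\mid\mathcal F_{t-k}]=P_e^kg(S_{t-k}).\tag{1}$$

By stationarity, every $Z_t$ has mean $\mu=d_bP_e^kg\in[-1,1]$.

**2. Bias.** Condition 7 says that $d_e-d_b\le q_Cd_e$. Hence $\|d_b-d_e\|_{\mathrm{TV}}=\sum_s(d_e(s)-d_b(s))_+\le q_C$. Since $\theta(M)=d_eP_e^kg$, contraction gives

$$|\mu-\theta(M)|=|(d_b-d_e)P_e^kg|\le2q_C\alpha^k.$$

**3. Variance.** The score $Z_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E|Z_t|\le1$. So for every lag $m\ge0$,

$$|\operatorname{Cov}(Z_t,Z_{t+m})|\le\big\|\mathbb E[Z_{t+m}\mid\mathcal F_{t+1}]-\mu\big\|_\infty\le\begin{cases}2L^{k+1-m},&m\le k,\\ 2\alpha^{m-k-1},&m>k.\end{cases}$$

For $m\le k$, bound $|Z_{t+m}|$ by its product of ratios. The $k+1-m$ ratios with index at most $t$ are each at most $L$, and the remaining product has conditional mean one. For $m>k$, (1) shows that the expression inside the norm is $(\delta_{S_{t+1}}-d_b)P_b^{m-k-1}P_e^kg$, and contraction applies.

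The bounds sum over $m\ge0$ to at most $2L^{k+2}/(L-1)+2/(1-\alpha)\le VL^k/4$. The variance of the average is at most $2/(T-k)\le4/T$ times this sum. Adding the squared bias proves the lemma. □

For the lower bound, run the register under a policy $p\in\{b,e\}$ from time $-Q-1$, starting from $d_p$. By stationarity, starting early does not change the law from time $0$ onward. For $0\le t<T$, put

$$I_t=B_{t-Q-1}\prod_{j=t-Q}^{t-1}(1-B_j)A_j.\tag{2}$$

Thus $I_t=1$ exactly when the last $Q+1$ moves were a reset followed by $Q$ shifts.

**Lemma 2** (Properties of the register). *The model $M_{Q,\varepsilon}$ has the following properties.*

*(i) Under either policy, given all coins and actions, $Y_0,\dots,Y_{T-1}$ are independent signs with means $\varepsilon I_t$.*

*(ii) $\theta(M_{Q,\varepsilon})=\varepsilon(1-\alpha)\alpha^Q$.*

*(iii) $M_{Q,\varepsilon}\in\mathcal M_T(t_0,\zeta,C)$ if $Q=0$ or $\varepsilon\le q_C/2$.*

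*Proof.* **1. Rewards.** There is one observed state, so the coins and actions are independent of each other and of the sign draws. Condition on the coins and actions. This fixes which draw occupies each cell at each time.

A sign survives at most $Q$ moves, so the initial contents are gone by time $0$. A sign in cell $Q$ is discarded at the next move, so different rewards are different draws. The draw $Y_t$ is marked exactly when $I_t=1$. This proves (i). Under the target policy all actions equal $1$, so $\mathbb EY_0=\varepsilon\,\mathbb EI_0=\varepsilon(1-\alpha)\alpha^Q$. This proves (ii).

**2. Membership.** Conditions 1–5 hold by construction. A reset has probability $1-\alpha$, and its outcome does not depend on the state. Hence $(\nu-\nu')P_p=\alpha(\nu-\nu')P_p'$ for a stochastic matrix $P_p'$, which gives condition 6.

It remains to check condition 7. If $Q=0$, shifting and erasing are the same move, so $d_e=d_b$. For general $Q$, each reset overwrites the whole register, so at most one cell holds a marked sign. Given the coins and actions, the cells of $H_0$ are therefore independent, and all but at most one are fair. Averaging over the coins and actions gives

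$$1-\varepsilon\le2^{Q+1}d_p(h)\le1+\varepsilon\qquad\text{for all }h\text{ and }p\in\{b,e\}.$$

If $\varepsilon\le q_C/2$, it follows that

$$\frac{d_e(h)}{d_b(h)}\le\frac{1+\varepsilon}{1-\varepsilon}\le\frac1{1-2\varepsilon}\le\frac1{1-q_C}=C.\qquad\square$$

The next lemma replaces the analysis of the filter.

**Lemma 3** (Second-moment bound). *Let $\theta=\theta(M_{Q,\varepsilon})$. Every estimator satisfies*

$$\theta\le\mathcal R(\widehat\theta,M_{Q,\varepsilon})^{1/2}+\exp\Big(\frac{T\theta^2}{2L^Q}\Big)\,\mathcal R(\widehat\theta,M_{Q,0})^{1/2}.$$

*Proof.* Let $\mathbb P_\varepsilon$ be the joint law of $(A_t)_{-Q\le t<T}$ and $(Y_t)_{0\le t<T}$ in $M_{Q,\varepsilon}$ under the behavior policy. The policies and the observed alphabet do not depend on $\varepsilon$, so $\widehat\theta$ is the same function of these variables in both models. In both, the actions are independent Bernoulli$(1/L)$ variables. Under $\mathbb P_0$ the rewards are independent fair signs, independent of the actions.

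**1. The likelihood ratio.** Write $\mathbb E_B$ for the average over the coins, with actions and rewards held fixed. By Lemma 2(i),

$$\Lambda=\frac{d\mathbb P_\varepsilon}{d\mathbb P_0}=\mathbb E_B\prod_{t=0}^{T-1}(1+\varepsilon I_tY_t)=\sum_{D\subseteq\{0,\dots,T-1\}}\mathbb E_B\prod_{t\in D}\varepsilon I_tY_t.$$

If $0<t-s\le Q$, then $I_t$ contains the factor $B_{t-Q-1}$ and $I_s$ contains $1-B_{t-Q-1}$, so $I_sI_t=0$. Hence only *separated* sets $D$ contribute, meaning those whose elements differ by more than $Q$.

For a separated $D$, the indicators (2) use disjoint sets of coins and actions. By Lemma 2(ii), $\mathbb E_B[\varepsilon I_t]=\theta A_{t-Q}\cdots A_{t-1}$. Therefore

$$\Lambda=\sum_{D\text{ separated}}\ \prod_{t\in D}\big(\theta\,A_{t-Q}\cdots A_{t-1}\,Y_t\big).$$

**2. Parseval.** Under $\mathbb P_0$, given the actions, the monomials $\prod_{t\in D}Y_t$ are orthonormal. The term indexed by $D$ contains $Q|D|$ distinct actions, which all equal $1$ with probability $L^{-Q|D|}$. Thus

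$$\mathbb E_0\Lambda^2=\sum_{D\text{ separated}}\big(\theta^2L^{-Q}\big)^{|D|}\le\big(1+\theta^2L^{-Q}\big)^T\le\exp\big(T\theta^2L^{-Q}\big).$$

**3. Cauchy–Schwarz.** Write $\theta=\mathbb E_\varepsilon[\theta-\widehat\theta]+\mathbb E_0[\Lambda\widehat\theta]$. Apply the Cauchy–Schwarz inequality to each term, and use $\theta(M_{Q,0})=0$. □

## B Proofs of the main results

*Proof of Theorem 1.* Write $q=q_C$, $Q=Q_T(C)$, $\kappa=\kappa_T(C)$, and $N=\max\{1,Tq^2\}$.

**Step 1. The rate.** The quantity $T\mathfrak r_T(C)=1+(Tq^2)^{1-\beta}$ lies between $N^{1-\beta}$ and $2N^{1-\beta}$. Since $\lambda^Q\le N<\lambda^{Q+1}$ and $\lambda^{1-\beta}=L$,

$$\frac{L^Q}{T}\le\mathfrak r_T(C)\le\frac{2L^{Q+1}}{T}.\tag{3}$$

**Step 2. Upper bound.** If $\kappa=Q$, then $q^2\alpha^{2\kappa}\le\lambda^{Q+1}\alpha^{2Q}/T=\lambda L^Q/T$. Otherwise $\kappa=\lfloor T/2\rfloor$, and

$$q^2\alpha^{2\kappa}\le\alpha^{T-1}\le\frac1T\sum_{j=0}^{T-1}\alpha^j\le\frac1{(1-\alpha)T}.$$

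In both cases $\kappa\le Q$, so Lemma 1 and (3) bound the risk of $\widehat\theta_\kappa$ by $c_{\mathrm{hi}}L^Q/T\le c_{\mathrm{hi}}\mathfrak r_T(C)$. The bound for $\widehat\theta_0$ is Lemma 1 with $k=0$.

**Step 3. Lower bound.** Take $\varepsilon=\tfrac12\sqrt{\lambda^Q/T}$. This is at most $1/2$ because $\lambda^Q\le N\le T$. If $Q\ge1$, then $N=Tq^2$, so $\varepsilon\le q/2$. By Lemma 2, both $M_{Q,\varepsilon}$ and $M_{Q,0}$ belong to $\mathcal M_T(t_0,\zeta,C)$, and the value $\theta$ of the first satisfies

$$\theta^2=\frac{(1-\alpha)^2L^Q}{4T}.$$

Let $R$ be the worst-case risk of any estimator. Since $T\theta^2L^{-Q}\le1/4$, Lemma 3 gives $\theta^2\le(1+\exp(1/8))^2R\le5R$. By (3),

$$R\ge\frac{(1-\alpha)^2L^Q}{20T}\ge c_{\mathrm{lo}}\,\mathfrak r_T(C).\qquad\square$$

*Proof of Corollary 1.* For $T\ge2$, take $\varepsilon=q_C/2$, and let $Q$ be the least integer with $\lambda^Q\ge T/((1-\beta)\log T)$. Then $Q\ge1$. Lemma 2 gives $M_{Q,\varepsilon}\in\mathcal M_T(t_0,\zeta,C)$ and $M_{Q,0}\in\mathcal M_T(t_0,\zeta,1)$. Since $\alpha^2=\lambda^{-\beta}$, the value $\theta$ of $M_{Q,\varepsilon}$ satisfies

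$$\theta^2\ge\varepsilon^2(1-\alpha)^2\alpha^2\Big(\frac{(1-\beta)\log T}{T}\Big)^\beta,\qquad T\theta^2L^{-Q}\le T\lambda^{-Q}\le(1-\beta)\log T.$$

The last term in Lemma 3 is therefore at most $T^{(1-\beta)/2}\,O(T^{-1/2})=O(T^{-\beta/2})=o(\theta)$. Hence $\mathcal R(\widehat\theta,M_{Q,\varepsilon})\ge\theta^2/4$ for all large $T$. □
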